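# Nested Gumbel-max and Inverse-CDF Causal Mechanisms Are Universal for Metric Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal mechanism draws every interventional distribution from the same noise, so it couples all pairs of distributions at once. Its *price* for a metric loss is the worst ratio between its expected loss and the Wasserstein distance. Gumbel-max has price at most 2 for the 0–1 loss, and CDF inversion has price 1 on the line. We show that these two constructions suffice for every metric loss, up to a nearly quadratic change in price. If any mechanism has price $r$, then so does a mixture of trees of Gumbel-max and inverse-CDF choices, with $r$ replaced by $O(r^2\log^4(2r))$. The bound does not depend on the number of outcomes, and the mixture is computed from the loss in polynomial time. The proof also characterizes the losses of bounded price by the absence of two geometric obstructions.

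## 1 Introduction

Suppose that a trial reveals the distribution of patient outcomes under each of many treatments. To say what would have happened to one patient under a different treatment, we also need a causal mechanism, which the trial cannot identify. Oberst and Sontag (2019) choose the Gumbel-max mechanism on axiomatic grounds. Lorberbom et al. (2021) propose instead to fix a loss between factual and counterfactual outcomes and to minimize it over a family of mechanisms, which they call a *gadget*. They also show that no mechanism can match the optimal coupling of every pair of distributions.

Their proposal raises three questions. For which losses can one mechanism come close to the optimal coupling on all queries? Which family is rich enough to contain such a mechanism whenever one exists? Can it be found efficiently?

For a metric on $K$ outcomes, a factor $O(\log K)$ is always attainable, and better factors are known for particular spaces (Kleinberg and Tardos, 2002; Li and Anantharam, 2019). These results do not say what is attainable for a given loss.

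In this work, we answer all three questions for every metric loss, up to a polynomial change in the factor. We first identify two obstructions that apply to every mechanism. One is visible under infinitesimal interventions. The other appears when mass travels a long way past outcomes at which other mass can wait. We then build a gadget out of Gumbel-max and CDF inversion, and bound its loss in terms of these two obstructions alone.

## 2 Background

**Causal mechanisms.** Let $\mathcal X=\{1,\dots,K\}$ with $K\ge2$. A *mechanism*, or implicit coupling, consists of a noise variable $u$ and a jointly measurable function $f$ such that $f(p,u)$ has law $p$ for every distribution $p$ on $\mathcal X$. The factual and counterfactual outcomes are $f(p,u)$ and $f(q,u)$.

**Couplings.** Fix a metric $d$ on $\mathcal X$, with smallest positive value $d_{\min}$. The Wasserstein distance $W(p,q)$ is the minimum of $\sum_{x,y}\pi(x,y)d(x,y)$ over couplings $\pi$ of $p$ and $q$.

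**Two basic mechanisms.** Gumbel-max returns $\arg\max_x[\log p(x)+\gamma_x]$, where the $\gamma_x$ are independent standard Gumbels. Its outputs on $p$ and $q$ differ with probability at most $\|p-q\|_1$ (see Daliri et al., 2024, Theorem 3). For real outcomes, CDF inversion returns the $u$-quantile of $p$, with $u$ uniform. It minimizes the expected absolute difference among all couplings of $p$ and $q$.

**Notation.** We write $A\lesssim B$ or $A=O(B)$ when the implied constant is universal. For a pair $e=\{x,y\}$ we write $d(e)=d(x,y)$. We use Vitali's lemma in the following form: a finite family of intervals has a disjoint subfamily whose total length is at least a third of the measure of the union.

## 3 Problem Statement: Competing with Every Causal Mechanism

Define
$$\operatorname{price}(f)=\sup_{p\ne q}\frac{\mathbb E\,d(f(p,u),f(q,u))}{W(p,q)},\qquad r=\inf_f\operatorname{price}(f).$$
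The infimum ranges over all mechanisms, with no restriction on their form or running time. Our main result compares $r$ with two parameters $R,S\ge1$ of the metric, defined in Section 4, and with the gadget of Section 5.

**Theorem 1.** *Every finite metric satisfies*
$$\max\{R,\sqrt S\}\ \lesssim\ r\ \lesssim\ R+S\log^4(2R).$$
*Given rational distances, an algorithm running in expected polynomial time constructs a uniform mixture $f$ of $O(K^2\log K)$ trees of Gumbel-max and inverse-CDF choices. It also returns a number $\hat r$, and its output always satisfies*
$$\operatorname{price}(f)\ \lesssim\ \hat r\ \lesssim\ R+S\log^4(2R)\ \lesssim\ r^2\log^4(2r).$$

**Corollary 1.** *For any family of finite metrics, the following are equivalent:*

1. *They admit mechanisms of uniformly bounded price.*
2. *They admit mixtures of Gumbel-max and inverse-CDF trees of uniformly bounded price.*
3. *Their parameters $R$ and $S$ are uniformly bounded.*

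**Corollary 2.** *For every metric, a mechanism whose price is within a factor $O(\sqrt{\log K}\,(\log\log 3K)^2)$ of optimal can be constructed in expected polynomial time.*

To see this, use the mixture if $\hat r\le\log K$, and otherwise use the known mechanism of price $O(\log K)$ (Section 6). The price is at most a constant times
$$\min\{r^2\log^4(2r),\log K\}\le r\log^2(2r)\sqrt{\log K},$$
and $r\lesssim\log K$.

**Interpretation in terms of causal inference.** Lorberbom et al. minimize the expected loss over a distribution of queries $(p,q)$. A mechanism of price $\rho$ is within a factor $\rho$ of that minimum for all query distributions simultaneously. Metric losses also include some variance objectives. If a reward is a sum of i.i.d. Gaussian scores, one for each value of each state variable, then the mean squared reward difference between two states is a multiple of their Hamming distance.

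## 4 Properties of Implicit Couplings

### 4.1 The Routing Obstruction

A *flow* is an antisymmetric function $F$ on $\mathcal X\times\mathcal X$. Its divergence and length are
$$\operatorname{div}F(a)=\sum_bF(a,b),\qquad \|F\|=\sum_{a<b}d(a,b)|F(a,b)|.$$
Let $R$ be the least number for which there are flows $(F_x)_{x\in\mathcal X}$ satisfying
$$\operatorname{div}(F_x-F_y)=\delta_x-\delta_y,\qquad \|F_x-F_y\|\le R\,d(x,y)\quad\text{for all }x,y.\tag{1}$$
This is the best ratio attained by a linear oblivious routing.

**Proposition 1.** $R\le r$.

The proof is in Appendix A. It differentiates a mechanism with respect to $p$ and records the rate at which one outcome turns into another.

### 4.2 The Siding Obstruction

A *track of length $\ell$* is a nonempty set $V\subseteq\mathcal X$ with a map $\tau:V\to[0,\ell]$ such that
$$\tfrac12|\tau(y)-\tau(y')|\le d(y,y')\le|\tau(y)-\tau(y')|.$$
The *height* of a point $z$ is $w(z)=d(z,V)$. Its *foot* $\hat z$ is its nearest point in $V$, with ties broken by index. We call $z$ a *siding* if $0<w(z)\le\ell$, and say it has *class* $k$ if $2^k\le w(z)<2^{k+1}$.

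A set of sidings is *$M$-spread* if any two of the same class $k$ have feet at least $M2^k$ apart in the coordinate $\tau$. Let $S\ge1$ be the least number such that
$$\sum_{z\in Z}w(z)\le S\ell$$
for every track and every 1-spread set $Z$ of its sidings.

**Proposition 2.** $S\lesssim r^2$.

The proof is in Appendix B. We move mass along the track in small parcels, sometimes parking one parcel in a siding while the others pass. A mechanism sees only the current distribution, so it cannot tell which parcel was parked. This forces jumps as long as the siding, and their costs add over scales.

The parameter $S$ cannot be dropped from Theorem 1. Take the path $\{0,\dots,2^k\}$ and, for each $0\le j\le k$, attach a leaf at distance $2^j$ to every multiple of $2^j$. Routing along the tree gives $R=1$, while $S\ge k+1$.

## 5 Methods for Building Implicit Couplings

### 5.1 The Nested Gadget

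Consider a rooted tree whose nodes $v$ carry sets $B_v\subseteq\mathcal X$ of diameter $\sigma_v$. The root, at level 0, carries $\mathcal X$. The children of a node partition its set, and the leaves are singletons.

Nodes at even levels are *Gumbel nodes*, and nodes at odd levels are *CDF nodes*. The children of a CDF node have distinct real *anchors*. At such a node, $\alpha(x)$ denotes the anchor of the child containing $x$. Our trees have two properties:

- **(T1)** Each child of a Gumbel node $v$ has diameter at most $\sigma_v/2$.
- **(T2)** If $x,y$ lie in different children of a CDF node $v$, then $d(x,y)\lesssim|\alpha(x)-\alpha(y)|\lesssim\sigma_v$.

To sample from $p$, walk down from the root, moving from $v$ to its child $v'$ with probability $p(B_{v'})/p(B_v)$. Make this choice by Gumbel-max at a Gumbel node, and by inverting the CDF of the anchor at a CDF node. Each node has independent noise. The output has law $p$. The gadget is a uniform mixture of such trees.

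For $x\ne y$, let $v$ be the last node containing both, and put
$$\kappa(x,y)=\begin{cases}\sigma_v&\text{if $v$ is a Gumbel node},\\|\alpha(x)-\alpha(y)|&\text{if $v$ is a CDF node}.\end{cases}$$
Set $\kappa(x,x)=0$. Let $\beta(x,y)$ be the sum of the diameters of all nodes containing exactly one of $x,y$.

**Proposition 3.** *For a tree satisfying (T1) and (T2), we have $\beta\lesssim\kappa$. For every coupling $\pi$ of $p$ and $q$, its mechanism satisfies*
$$\mathbb E\,d(f(p,u),f(q,u))\lesssim\sum_{x,y}\pi(x,y)\kappa(x,y).$$

The proof is in Appendix C.

**Sampling from counterfactual distributions.** Every tree has the correct marginals, so observing an outcome leaves the choice of tree uniform. Along the observed path, the posterior noise consists of truncated Gumbels and uniform variables on intervals. All other noise keeps its prior. Exact counterfactual sampling is therefore efficient.

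### 5.2 Building One Tree

Fix weights $c_e\ge0$ on pairs of outcomes. We build the tree from the top, splitting a set $B$ of diameter $\sigma>0$ as follows.

**Gumbel step.** Choose distributions $\mu_x$ on $\{z\in\mathcal X:d(x,z)\le\sigma/4\}$, for $x\in B$, to minimize
$$\sum_{\{x,y\}\subseteq B}c_{xy}\|\mu_x-\mu_y\|_1.\tag{2}$$
Draw a center from every $\mu_x$ using shared Gumbels. The children are the sets of points with the same center, so (T1) holds. The expected weight of separated pairs is at most (2). Repeat the draw until this weight is at most twice (2).

**CDF step.** Choose $a,a'\in B$ with $d(a,a')=\sigma$, and let $\varphi=d(a,\cdot)$. Define
$$h(t)=\max\Big\{2^{-13}d_{\min},\ \max_{y,z\in B}\big[d(y,z)-2|\varphi(y)-t|-2|\varphi(z)-t|\big]\Big\},\tag{3}$$
and write $h_x=h(\varphi(x))$. Roughly, $h_x$ is the scale below which $\varphi$ stops being a good coordinate near $x$. Choose $\psi:B\to\mathbb R$ to minimize
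$$\sum_{\{x,y\}\subseteq B}c_{xy}|\psi(x)-\psi(y)|\quad\text{subject to}\quad|\psi(x)-\varphi(x)|\le h_x/8.\tag{4}$$

Tile $\mathbb R$ by the maximal closed dyadic intervals $I$ with $|I|\le\min_Ih$, which we call *cells*. Draw one uniform $\theta\in(0,1)$. Round $\psi(x)$ to the right endpoint of its cell if its relative position in the cell exceeds $\theta$, and to the left endpoint otherwise. The result is $\alpha(x)$, and the children are the level sets of $\alpha$.

This rounding is monotone and unbiased, so $\mathbb E|\alpha(x)-\alpha(y)|=|\psi(x)-\psi(y)|$. Repeat it until $\sum c_{xy}|\alpha(x)-\alpha(y)|$ is at most twice (4). Appendix C verifies (T2).

Both (2) and (4) are linear programs, and each rounding succeeds with probability at least $1/2$. The function $h$ is piecewise linear with polynomially many pieces, and only the cells containing some $\psi(x)$ are needed. The tree has $O(K)$ nodes, so the construction takes expected polynomial time.

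**Proposition 4.** *For all weights $c$, the resulting tree satisfies*
$$\sum_ec_e\kappa(e)\lesssim\big(R+S\log^4(2R)\big)\sum_ec_ed(e).$$

The proof is in Appendices D and E. The difficulty is that the tree can be deep, so we cannot charge $d(e)$ to a pair at every level. We show that a chain of short steps passing through many levels must either be cut many times or pass many sidings. The cost of a node can then be charged to the pairs separated soon after it, together with a small fraction of the cost of later cuts.

### 5.3 Learning the Mixture

*Proof of Theorem 1.* Propositions 1 and 2 give the lower bound on $r$ and the last inequality of the theorem. For the construction, let $\Gamma$ be the factor in Proposition 4, including its constant, and let $P=\binom K2$.

Start with $y_e=1$ for every pair. In each round, build a tree for the weights
$$c_e=\frac1{d(e)}\Big(\frac{y_e}{\sum_{e'}y_{e'}}+\frac1P\Big).$$
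It satisfies $\sum_ec_e\kappa(e)\le2\Gamma$. Hence the numbers $z_e=\kappa(e)/(2P\Gamma d(e))$ lie in $[0,1]$ and have $y$-weighted mean at most $1/P$. Replace each $y_e$ by $y_e(1+z_e)$.

After $n=P\lceil\log_2(2P)\rceil$ rounds,
$$2^{\sum_{\text{rounds}}z_e}\le y_e\le P\exp(n/P).$$
Thus $\sum_{\text{rounds}}z_e\le3n/P$, and the average of $\kappa(e)/d(e)$ over the $n$ trees is at most $6\Gamma$. Let $\hat r$ be the largest of these averages. Proposition 3, applied to an optimal coupling, shows that the mixture has price $O(\hat r)$.

We do not need to know $\Gamma$. Try $1,2,4,\dots$, restarting whenever a tree violates $\sum_ec_e\kappa(e)\le2\Gamma$. There are $O(\log K)$ attempts, because $S\le K$ and routing along a minimum spanning tree gives $R\le K$. ∎

## 6 Related Work

For the 0–1 loss, implicit coupling is known as correlated sampling, and the factor 2 is optimal over all alphabets (Kleinberg and Tardos, 2002; Bavarian et al., 2020). Angel and Spinka (2019) ask about general costs. The hierarchical rounding of Kleinberg and Tardos, used for hashing by Charikar (2002), gives price $O(\log K)$ when combined with the embeddings of Fakcharoenphol et al. (2004). This is tight for the Hamming cube by Khot and Naor (2006).

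The closest work is that of Li and Anantharam (2019), who call $r$ the optimal pairwise coupling ratio. They bound it for ultrametrics, grids and snowflake metrics, and determine its growth with dimension for Euclidean snowflakes. Theorem 1 instead compares one construction with the optimum on every finite metric.

Several of our tools have precedents. Linear oblivious routing is standard in transshipment algorithms (Rozhoň et al., 2022), and Naor and Schechtman (2007) use linearization to prove lower bounds for Wasserstein embeddings. The Gumbel step follows the consistent-labeling approach of Krauthgamer and Roughgarden (2011). The passage from weighted trees to a mixture follows Charikar et al. (1998). Adding lower bounds over scales recalls the diamond graphs of Gupta et al. (2004). Our stopping rule and our count of non-flat scales are modeled on the theory of rectifiable sets (Jones, 1990; David and Semmes, 1993).

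## 7 Discussion

For metric losses, whenever some causal mechanism stays within a constant factor of optimal transport, a mixture of nested Gumbel-max and inverse-CDF choices does too. It can be built without training queries.

The result has three limitations. We do not prove that the exponent 2 is necessary, and our constants are large. We do not treat squared losses that violate the triangle inequality. Finally, our benchmark is uniform over queries, so a mechanism tuned to a narrow query distribution may do better on that distribution.

## Appendix A: Proof of the Routing Obstruction

We use the structure theorem for partitions of finite perimeter (Ambrosio et al., 2000, Theorems 3.59 and 4.17). Suppose that finitely many sets $E_a$ of finite perimeter partition an open set. Then their distributional gradients decompose as
$$D1_{E_a}=\sum_{b\ne a}m_{ab},\qquad m_{ab}=-m_{ba}.$$
Here $m_{ab}$ is the unit normal times surface measure on the common reduced boundary of $E_a$ and $E_b$. The measures belonging to different unordered pairs are mutually singular.

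Let $f$ have finite price $\rho$, and write $f_u=f(\cdot,u)$. Let $U$ be an open ball in the affine hull of the simplex whose closure consists of strictly positive distributions. For $v=\delta_x-\delta_y$, put
$$N_{xy}(u)=\liminf_{n\to\infty}\ n\int_Ud\big(f_u(p+v/n),f_u(p)\big)\,dp.$$
Fatou's lemma gives $\mathbb EN_{xy}\le\rho\,d(x,y)|U|$.

Take 1-Lipschitz functions $g_i:\mathcal X\to\mathbb R$ and functions $\chi_i\in C_c^\infty(U)$ with $\sum_i|\chi_i|\le1$. Writing derivatives as limits of difference quotients gives
$$-\sum_i\int_U(g_i\circ f_u)\,\partial_v\chi_i\le N_{xy}(u).\tag{5}$$
The directions $v$ span the tangent space. Taking the single function $g=d_{\min}1_{\{a\}}$ shows that, almost surely, each $E_a=\{p\in U:f_u(p)=a\}$ has finite perimeter in $U$.

The structure theorem now gives $D_v(g\circ f_u)=\sum_{a<b}(g(a)-g(b))\,v\cdot m_{ab}$. In (5), take $g_{ab}=d(\cdot,b)$ for $a<b$. Let $\chi_{ab}$ approximate the sign of $v\cdot m_{ab}$ on its interface, and zero on the other interfaces. We obtain
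$$\sum_{a<b}d(a,b)\,|v\cdot m_{ab}|(U)\le N_{xy}(u).$$

Fix a nonzero $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, and define $F_x^u(a,b)=\int\chi\,(\delta_x-\delta_1)\cdot dm_{ab}$. Then $\|F_x^u-F_y^u\|\le N_{xy}(u)$, and
$$\operatorname{div}F_x^u(a)=-\int_U1_{E_a}\,\partial_{\delta_x-\delta_1}\chi.$$
The right side is measurable in $u$. Since $\mathbb E1_{E_a}(p)=p(a)$, its mean is $(\delta_x-\delta_1)(a)\int\chi$.

Consider the arrays $((G_x),(N_{xy}))$ for which there are flows with $\operatorname{div}F_x=G_x$ and $\|F_x-F_y\|\le N_{xy}$. They form a projection of a polyhedral cone, so this set is closed and convex. We may therefore take expectations. Dividing by $\int\chi$ gives $R\le\rho|U|/\int\chi$. Let $\int\chi\to|U|$ and $\rho\to r$. ∎

## Appendix B: Proof of the Siding Obstruction

Let $f$ have finite price $\rho\ge1$, and put $M=\lceil16\rho\rceil$. A 1-spread set is a union of $M$ sets that are $M$-spread. It therefore suffices to prove $\sum_{z\in Z}w(z)\lesssim\rho\ell$ when $Z$ is $M$-spread.

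Identify $V$ with $\tau(V)\subseteq\mathbb R$. For a siding $z$, write $w$ for its height and $y$ for its foot. Primes refer to a second siding $z'$.

**Step 1: Choosing nested intervals.** For each $z\in Z$, try to choose
$$s\in V\cap[y-2Mw,\,y-Mw],\qquad t\in V\cap[y+Mw,\,y+2Mw].$$
If $t$ does not exist, the second interval lies in a component $(g,g')$ of $\mathbb R\setminus V$ with $y\le g<y+Mw$. Each component accounts for $O(1)$ sidings per class, all of height at most $\min\{\ell,g'-g\}$. These sidings have total height $O(\ell)$, and the same holds when $s$ does not exist. Discard them, and set $I(z)=[s,t]$ for the others.

Process the remaining sidings in order of nonincreasing height. Keep $z$ unless some previously kept $z'$ satisfies one of these conditions:

1. $w>w'/8$ and $|y-y'|\le4Mw'$.
2. One of $s',y',t'$ is within $10Mw$ of $y$ in the coordinate $\tau$.

A fixed $z'$ excludes $O(1)$ sidings per class, all of height at most $w'$. So it excludes total height $O(w')$, and it suffices to bound the total height $\Sigma$ of the kept sidings.

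Suppose that $z$ is kept after $z'$ and their intervals meet. The failure of condition 1 gives $w\le w'/8$. The failure of condition 2 puts $I(z)$ inside $(s',y')$ or $(y',t')$, at coordinate distance at least $8Mw$ from $s',y',t'$. In this case we call $z'$ an *ancestor* of $z$. For $x\in V$ we have $d(z',x)\ge d(y',x)/2$, because $y'$ is a nearest point to $z'$. Hence every ancestor satisfies
$$d\big(\{s',t',z'\},\,V\cap I(z)\big)\ge2Mw.\tag{6}$$

**Step 2: A random sequence of distributions.** Put $N=\lceil96\rho\rceil$. To *carry* mass $m$ from one point of $V$ to a later one, move it through the consecutive points of $V$, one step at a time. The exception is each maximal kept interval $I(z)$ contained in that range, which is *crossed* as follows. Split the mass into $N+1$ parcels of mass $\varepsilon=m/(N+1)$, and toss a fresh fair coin.

- **Heads.** One parcel at a time, carry it from $s$ to $y$ and then from $y$ to $t$.
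- **Tails.** Carry the first parcel to $y$ and move it to $z$. Carry the others to $t$ as under heads. Then move the first parcel back to $y$ and carry it to $t$.

Carry mass 1 from $\min V$ to $\max V$. This recursion produces a sequence of distributions that is independent of $u$. Evaluate $f(\cdot,u)$ along it, and call the distance between consecutive outcomes a *jump*. Every kept interval is crossed by total mass 1. The price bound therefore gives
$$\mathbb E[\text{sum of jumps}]\le\rho\Big(\ell+\frac{2\Sigma}{N+1}\Big).\tag{7}$$

**Step 3: Every crossing forces long jumps.** Fix a crossing of $I(z)$ by mass $m$, and condition on the earlier coins. Call a jump *long* if it is at least $w/2$. We claim that the crossing contains at least $m/8$ long jumps in expectation.

The mass not involved in this crossing is a fixed measure $\xi$, supported on the points $s',t',z'$ of ancestors. For $0\le j\le N$, define
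$$p_j=\xi+\varepsilon\big((N-j)\delta_s+\delta_y+j\delta_t\big),\qquad q_j=p_j+\varepsilon(\delta_z-\delta_y).$$
By (6), the events $A_j=\{f(p_j,u)=y\}$ and $B_j=\{f(q_j,u)=z\}$ both have probability $\varepsilon$.

On $B_j\setminus A_j$, the two outcomes are at distance at least $Mw/2-w\ge Mw/4$. Since $W(p_j,q_j)\le\varepsilon w$, we get $\Pr(B_j\setminus A_j)\le4\rho\varepsilon/M\le\varepsilon/4$. Applying this to $j$ and $j+1$ yields
$$\Pr(B_j\setminus B_{j+1})+\Pr(A_j\cap A_{j+1})\ge\varepsilon/2.\tag{8}$$

Under tails, the sequence passes through $q_0,\dots,q_N$. Between $q_j$ and $q_{j+1}$, every support point other than $z$ lies in $\operatorname{supp}\xi$ or within $w/8$ of $V$. It is thus at distance at least $7w/8$ from $z$. So $B_j\setminus B_{j+1}$ forces a long jump in this stretch.

Under heads, the sequence passes through $p_0,\dots,p_N$. After $p_j$, one parcel is carried from $y$ to $t$, giving a distribution $p^*$ supported on $\{s,t\}\cup\operatorname{supp}\xi$. The parcel stays within $w/8$ of $V\cap[y,t]$, and this neighborhood is at distance more than $w$ from $s$ and from $\operatorname{supp}\xi$. On $A_j$, the absence of a long jump therefore implies $f(p^*,u)=t$. Arguing backwards from $p_{j+1}$ in the same way, on $A_{j+1}$ it implies $f(p^*,u)=s$. So $A_j\cap A_{j+1}$ forces a long jump between $p_j$ and $p_{j+1}$.

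The events in (8) do not depend on the coin. The expected number of long jumps is thus at least $N\varepsilon/4\ge m/8$, as claimed.

**Step 4: Adding over scales.** Charge $w(z)$ for each long jump during a crossing of $I(z)$. The expected total charge is at least $\Sigma/8$. The crossings in progress at any step have heights that decrease by factors of at least 8, so a jump is charged at most three times its length. By (7),
$$\Sigma/8\le3\rho\ell+\frac{6\rho\Sigma}{N+1}\le3\rho\ell+\Sigma/16.$$
Hence $\Sigma\le48\rho\ell$. ∎

## Appendix C: Basic Properties of the Gadget

From now on, continue each leaf by an infinite path of singleton nodes, so that every level partitions $\mathcal X$. Two points are *separated at level $j$* if they lie in different nodes of that level. By (T1), diameters at least halve every two levels.

**Proof of Proposition 3.** Suppose that $x,y$ lie in different children of $v$. Both children have diameter $O(\kappa(x,y))$. This is clear at a Gumbel node, and at a CDF node it follows from (T2) and the triangle inequality. Summing the decreasing diameters below these children gives $\beta\lesssim\kappa$.

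Now run the mechanism on $p$ and $q$, and assign the loss to the node at which the two walks part. Fix a node $v$ whose set $B$ has $p(B),q(B)>0$. Both walks reach $v$ with probability at most $m=\max\{p(B),q(B)\}$, and this event is independent of the noise at $v$.

The measure $\pi|_{B\times B}/m$ can be completed to a coupling of $p(\cdot\mid B)$ and $q(\cdot\mid B)$. The added mass is at most $\pi(\text{exactly one coordinate lies in }B)/m$.

At a Gumbel node, the walks part with at most twice the probability that this coupling chooses different children, and the loss is at most $\sigma_v$. At a CDF node, the expected anchor difference is at most its value under this coupling, and (T2) bounds the loss. In both cases, $v$ contributes at most a constant times
$$\sum_{x,y\text{ in different children of }v}\pi(x,y)\kappa(x,y)\ +\ \sigma_v\,\pi(\text{exactly one coordinate lies in }B).$$
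Summing over $v$ gives $\sum\pi(\kappa+\beta)\lesssim\sum\pi\kappa$. ∎

**The CDF step satisfies (T2).** The function $h$ is 4-Lipschitz and at most $\sigma$. By (3), all $y,z\in B$ and $t\in\mathbb R$ satisfy
$$d(y,z)\le h(t)+2|\varphi(y)-t|+2|\varphi(z)-t|.\tag{9}$$
The dyadic parent of a cell $I$ contains a point where $h<2|I|$. Hence $|I|\le h\le10|I|$ on $I$. The constraint in (4) gives $h_x/2\le h(\psi(x))\le3h_x/2$, and so
$$h_x/20\le h(\alpha(x))\le15h_x,\qquad|\alpha(x)-\varphi(x)|\le2h_x.$$

Apply (9) at $t=\alpha(x)$. Any two points with this anchor are at distance at most $161\,h(\alpha(x))$. Therefore
$$\text{the child containing $x$ has diameter at most }2^{12}h_x.\tag{10}$$

If $\alpha(x)\ne\alpha(y)$, the interval between them contains a cell adjacent to each of them. Thus $h_x,h_y\le200|\alpha(x)-\alpha(y)|$. Applying (9) at $t=\varphi(x)$ gives $d(x,y)\lesssim|\alpha(x)-\alpha(y)|$. Finally, $|\alpha(x)-\alpha(y)|\le5\sigma$. ∎

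## Appendix D: Chains Cannot Avoid the Cuts

Fix any tree built as in Section 5.2, and a number $\Lambda\ge1$. Set $\eta=c_0/\Lambda$, and let $H$ be the least multiple of 4 with $H\ge C_0S/\eta$. Here $c_0$ is a sufficiently small universal constant and $C_0$ is a sufficiently large one.

A *chain* is a finite sequence of points. Its *edges* are its consecutive pairs, and its length is the sum of their distances.

**Lemma 1.** *There is no chain of length $\ell>0$ and level $i$ for which all of the following hold:*

- *(a) The endpoints are at distance at least $(1-\eta/100)\ell$.*
- *(b) The edges separated at level $i+H$ have total length at most $\ell/10$.*
- *(c) The nodes at levels $i,\dots,i+H-1$ that meet the chain have total diameter at most $24\Lambda H\ell$.*

*Proof.* Suppose that $x_0,x_1,\dots$ is such a chain, with zero-length edges removed. Let $\tau_j$ be its length up to $x_j$, and identify edge $j$ with $[\tau_j,\tau_{j+1})$.

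**Step 1: Extracting a track.** Call $[\tau_j,\tau_k]$ *bad* if
$$(\tau_k-\tau_j)-\big(d(x_0,x_k)-d(x_0,x_j)\big)>\eta(\tau_k-\tau_j).$$
The left side is nonnegative and additive over intervals, with total at most $\eta\ell/100$. By Vitali's lemma, the bad intervals cover length at most $3\ell/100$.

Let $G$ be the union of the edges that lie in no bad interval and are not separated at level $i+H$. Then $|G|\ge4\ell/5$. The initial vertices of these edges form a track $V$ of length $\ell$, on which
$$(1-\eta)|\tau(y)-\tau(y')|\le d(y,y')\le|\tau(y)-\tau(y')|.\tag{11}$$
Heights and feet below refer to $V$. For $t\in G$, let $x(t)$ be the initial vertex of its edge.

**Step 2: Few scales have sidings.** Call $x\in V$ *clear at scale $s$* if every point within distance $s$ of $x$ has height at most $\eta s$. Let $E_j$ consist of the $t\in G$ for which there is an $s\in[2^j,2^{j+1})$ such that
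$$s\le\ell,\qquad|t-\tau(x(t))|\le2^{12}s,\qquad x(t)\text{ is not clear at scale }s.$$

For each class $k$, choose a maximal 1-spread set $Z_k$ of sidings of that class. Then $\sum_k2^k|Z_k|\le S\ell$.

If $t\in E_j$, some siding within $s$ of $x(t)$ has height in $(\eta s,s]$. Its foot is within $2s$ of $x(t)$, and its class $k$ satisfies $2^k\le s$ and $2^j<2^{k+1}/\eta$. By maximality, $t$ is within $O(2^j)$ of the coordinate of a foot of $Z_k$. Consequently,
$$\sum_j|E_j|\lesssim\sum_k|Z_k|\sum_{j:\,2^j<2^{k+1}/\eta}2^j\lesssim S\ell/\eta.\tag{12}$$

**Step 3: Every CDF node supplies a witness.** Consider the pairs $(t,v)$ in which $t\in G$ and $v$ is a CDF node containing $x(t)$, at a level in $[i+H/2,i+H)$. Each $t$ has $H/4$ such nodes. The total measure of these pairs, summing over $v$, is at least $H\ell/5$. By (c) and (T1), each such node has
$$\sigma_v\le2^{-H/4}\cdot24\Lambda H\ell\le\ell,$$
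since $H\ge\Lambda$ and $H$ is large.

Fix such a pair and write $x=x(t)$. The child of $v$ containing $x$ contains both endpoints of the edge of $t$. By (10), this edge has length at most $2^{12}h_x$, and so $h_x>2^{-13}d_{\min}$. The maximum in (3) at $\varphi(x)$ is therefore attained by two points $y,z\in B_v$. Put
$$s=d(y,z)=h_x+2|\varphi(y)-\varphi(x)|+2|\varphi(z)-\varphi(x)|.$$
Together with (9), this gives
$$h_x\le s\le\sigma_v,\qquad d(x,y),\,d(x,z)\le s,\qquad|\varphi(y)-\varphi(z)|\le s/2.\tag{13}$$

Call $(t,v)$ *clear* if $x$ is clear at both scales $s$ and $\sigma_v$. Otherwise, one of these scales places $t$ in some $E_j$.

Both scales lie in $[2^{-12}\sigma',\sigma_v]$, where $\sigma'$ is the diameter of the child containing $x$. The CDF node containing $x$ that lies $2m$ levels below $v$ has diameter at most $2^{-m}\sigma'$. For a fixed $t$, each $j$ thus arises from only $O(1)$ nodes. By (12), the pairs that are not clear have total measure $O(S\ell/\eta)$.

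**Step 4: Clear pairs are rare.** Fix a node $v$ that belongs to a clear pair, and write $\sigma=\sigma_v$. Every point of $B_v$ has height at most $\eta\sigma$. By (11),
$$d(y,z)=|\tau(\hat y)-\tau(\hat z)|+O(\eta\sigma)\qquad\text{for all }y,z\in B_v.$$

Let $a,a'$ be the diameter pair used at $v$. Reflecting the coordinate if necessary, assume $\tau(\hat a)\le\tau(\hat a')$. These two coordinates differ by $\sigma+O(\eta\sigma)$, and every foot of $B_v$ has coordinate within $\sigma+O(\eta\sigma)$ of both. So all these coordinates lie in an interval $J_0$ that extends $[\tau(\hat a),\tau(\hat a')]$ by $O(\eta\sigma)$ at each end.

Extend the map $\tau(y)\mapsto d(a,y)$, $y\in V$, to a 1-Lipschitz function $\Phi$ on $\mathbb R$. It increases by at least $\sigma-2\eta\sigma$ from $\tau(\hat a)$ to $\tau(\hat a')$. Hence
$$\int_{J_0}(1-\Phi')\lesssim\eta\sigma,\qquad 0\le1-\Phi'\le2.\tag{14}$$

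Now let $(t,v)$ be clear, with witnesses $y,z$ as in (13). Both have height at most $\eta s$. The interval $J\subseteq J_0$ between $\tau(\hat y)$ and $\tau(\hat z)$ has length at least $(1-2\eta)s$. Across it, $\Phi$ changes by at most $s/2+2\eta s\le\frac34|J|$. Therefore
$$\int_J(1-\Phi')\ge|J|/4.$$
Moreover, $t$ is within $O(s)$ of $J$, so it lies in a fixed concentric dilate of $J$. Apply Vitali's lemma to these finitely many dilates and use (14). The set of $t$ for which $(t,v)$ is clear has measure $O(\eta\sigma_v)$.

Summing over $v$ with (c), and adding the bound from Step 3, gives
$$H\ell/5\lesssim S\ell/\eta+\eta\Lambda H\ell\le(1/C_0+c_0)H\ell.$$
This is false for our choice of constants. ∎

Put $n=\lceil3000\Lambda/\eta\rceil$ and $T=4nH$. Then $64\le T\lesssim S\Lambda^3$. For a node $v$ at level $j$, give each pair $e\subseteq B_v$ the length
$$\lambda_v(e)=\begin{cases}60\,d(e)+\dfrac{\beta(e)}{\Lambda T}&\text{if $e$ is separated at level }j+T,\\[4pt]0&\text{otherwise.}\end{cases}$$
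Let $D_v$ be the resulting shortest-path pseudometric on $B_v$.

**Lemma 2.** *If $x,y\in B_v$ are separated at level $j+T/2$, then $D_v(x,y)\ge d(x,y)$.*

*Proof.* Count levels from $v$, and put $L=d(x,y)$. Call an edge *shallow* if it is separated at level $T$. If the lemma fails, some chain from $x$ to $y$ in $B_v$ satisfies
$$\sum_{e\text{ shallow}}d(e)<L/60,\qquad\sum_{e\text{ shallow}}\beta(e)<\Lambda TL.\tag{15}$$

A *$k$-run* is a maximal consecutive part of the chain inside one node of level $k$. Let $m_k$ be the sum, over all $k$-runs, of the diameter of that node. For $T/2\le k\le T$ there are at least two runs. Each run is therefore adjacent to a shallow edge with exactly one endpoint in its node. This edge and node determine the run, so
$$\sum_{k=T/2}^Tm_k<\Lambda TL.\tag{16}$$

Let $L_k$ be the length of the chain after each $k$-run is replaced by a single edge between its endpoints. These lengths are nondecreasing in $k$, and $L\le L_k\le m_k+L/60$. By (16), some $k\in[3T/4,T]$ has $m_k\le4\Lambda L$. Thus $L_{3T/4}\le5\Lambda L$.

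Consider the $n$ levels $i=T/2,\ T/2+H,\ \dots,\ 3T/4-H$. For each such $i$ and each $i$-run $P$, form a chain $P'$ by replacing each $(i+H)$-run of $P$ with a single edge. Define:

- $d_P$, the distance between the endpoints of $P$;
- $\ell_P$, the length of $P'$;
- $s_P$, the total length of the shallow edges of $P$;
- $m_P$, the contribution of the runs inside $P$ to $m_i+\dots+m_{i+H-1}$.

Sum over all $i$ and $P$. The differences $\ell_P-d_P$ at level $i$ add up to $L_{i+H}-L_i$, and these telescope. With (15) and (16), we get
$$\sum d_P\ge\frac{nL}2,\qquad\sum(\ell_P-d_P)\le5\Lambda L,\qquad\sum s_P\le\frac{nL}{60},\qquad\sum m_P\le4n\Lambda HL.$$
Hence some $P$ with $d_P>0$ satisfies
$$\frac{\ell_P-d_P}{5\Lambda L}+\frac{60s_P}{nL}+\frac{m_P}{4n\Lambda HL}\le\frac{6d_P}{nL}.$$
For this run, $\ell_P-d_P\le\eta d_P/100$, $s_P\le d_P/10$ and $m_P\le24\Lambda Hd_P$. Since $d_P\le\ell_P$, the chain $P'$ contradicts Lemma 1. ∎

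## Appendix E: Proof of Proposition 4

We use $D_v$ to construct feasible solutions of (2) and (4). These solutions depend on the finished tree. That is harmless, because each step chose a minimizer of its program and so did at least as well as any feasible solution.

A pair $e$ has $\lambda_v(e)\ne0$ for at most $T$ nodes containing it. Therefore
$$\sum_{v:\,e\subseteq B_v}D_v(e)\le60T\,d(e)+\beta(e)/\Lambda.\tag{17}$$

**CDF nodes.** By (10) and (T1), points $x,y\in B_v$ with $d(x,y)>h_x/8$ are separated within 31 levels of $v$. Lemma 2 thus gives $D_v(x,y)\ge d(x,y)-h_x/8$ for all $x,y\in B_v$. Define
$$\psi(x)=\min_{y\in B_v}\big[\varphi(y)+D_v(x,y)\big].$$
Then $\varphi(x)-h_x/8\le\psi(x)\le\varphi(x)$, and $\psi$ is 1-Lipschitz for $D_v$. The optimum of (4) is therefore at most $\sum_{e\subseteq B_v}c_eD_v(e)$.

**Gumbel nodes.** Write $B,\sigma,D$ for $B_v,\sigma_v,D_v$. Points at distance at least $\sigma/32$ are separated within 12 levels. By Lemma 2,
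$$D(x,y)<\sigma/32\quad\Longrightarrow\quad d(x,y)<\sigma/32.\tag{18}$$

Take flows as in (1), and a diameter pair $a,a'$ of $B$. For an ordered pair $i=(z,z')$ of distinct points of $\mathcal X$, put $\bar d(i)=\min\{d(z,z'),\sigma\}$ and
$$\Phi_x(i)=\bar d(i)\big(|F_x-F_a|(i)+|F_x-F_{a'}|(i)\big).$$
Then $\sum_i\Phi_x(i)\le4R\sigma$ for $x\in B$. We localize these weights near $x$ using
$$A_i=\{x\in B:\ d(x,z)\le\sigma/8,\ d(x,z')\ge\sigma/16\},\qquad\omega(t)=\Big((2R)^{-32t/\sigma}-\frac1{2R}\Big)_+.$$
Set $\omega_x(i)=\omega(D(x,A_i))$, taken to be zero if $A_i$ is empty, and set $\nu_x(i)=\omega_x(i)\Phi_x(i)$.

Call $i$ *active* for $x$ if $\omega_x(i)>0$. By (18), this implies
$$d(x,z)\le\sigma/4,\qquad d(x,z')\ge\sigma/32.\tag{19}$$

We first bound the mass of $\nu_x$ from below. One of $a,a'$, say $a$, is at distance at least $\sigma/2$ from $x$. For each $t\in[\sigma/16,\sigma/8]$, the flow $F_x-F_a$ sends one net unit out of the closed ball of radius $t$ around $x$. Every pair $i$ leaving this ball has $x\in A_i$, and it leaves the ball for a set of radii of measure at most $\bar d(i)$. Integrating over $t$ and using $\omega(0)\ge1/2$ gives $\|\nu_x\|_1\ge\sigma/32$.

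Let $\mu_x$ be the law of the first coordinate under $\nu_x/\|\nu_x\|_1$. By (19), it is feasible for (2).

Next we compare two points $x,y\in B$. Differentiating $\omega$ gives
$$|\omega_x(i)-\omega_y(i)|\le\frac{32\log(2R)}\sigma D(x,y)\Big(\omega_x(i)+\omega_y(i)+\frac1{2R}\Big).$$
We also have, pointwise,
$$|\nu_x-\nu_y|\le|\omega_x-\omega_y|\min\{\Phi_x,\Phi_y\}+\max\{\omega_x,\omega_y\}|\Phi_x-\Phi_y|.$$
Let $\Theta_v(x,y)$ be the sum of $\bar d(i)|F_x-F_y|(i)$ over the pairs $i$ active for $x$ or $y$. Summing the last two inequalities over $i$ yields
$$\|\nu_x-\nu_y\|_1\le\frac{32\log(2R)}\sigma D(x,y)\big(\|\nu_x\|_1+\|\nu_y\|_1+2\sigma\big)+2\Theta_v(x,y).$$
After normalization, the $\ell_1$ distance is at most $2\|\nu_x-\nu_y\|_1/\max\{\|\nu_x\|_1,\|\nu_y\|_1\}$. Hence
$$\sigma\|\mu_x-\mu_y\|_1\lesssim\log(2R)\,D_v(x,y)+\Theta_v(x,y).\tag{20}$$

It remains to sum $\Theta_v(x,y)$ over the Gumbel nodes containing $x$ and $y$. Their diameters decrease by factors of at least 2. If $i=(z,z')$ is active for $x$ at $v$, then (19) gives
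$$4d(x,z)\le\sigma_v\le32d(x,z)+32d(z,z').$$
The nodes with $\sigma_v\le64d(z,z')$ contribute $O(d(z,z'))$ to the sum of $\bar d(i)$. Every other such node has $4d(x,z)\le\sigma_v\le64d(x,z)$, so there are at most five of them. The same argument applies to $y$, and therefore
$$\sum_v\Theta_v(x,y)\lesssim\|F_x-F_y\|\le R\,d(x,y).\tag{21}$$

**Summing over the tree.** Each rounding lost a factor of at most 2. Combining the bound for CDF nodes with (17), (20), (21) and $\beta\lesssim\kappa$, we obtain
$$\sum_ec_e\kappa(e)\le C\big(R+T\log(2R)\big)\sum_ec_ed(e)+\frac{C\log(2R)}\Lambda\sum_ec_e\kappa(e),$$
where the universal constant $C\ge1$ does not depend on $\Lambda$.

Choose $\Lambda=2C\log(2R)$ and move the last term to the left. Since $T\lesssim S\Lambda^3$, this gives
$$\sum_ec_e\kappa(e)\lesssim\big(R+S\log^4(2R)\big)\sum_ec_ed(e).\qquad∎$$
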